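# A SHORT CONVERGENCE PROOF FOR A NONMONOTONE TRUST REGION ALGORITHM IN NONSMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Gu proposed a nonmonotone trust region algorithm that minimizes a nonsmooth strongly convex function through approximate values of its Moreau-Yosida regularization. We give a short proof that every infinite sequence of iterates converges to the minimizer, under a growth condition on the model matrices that follows from theirs. The proof examines one trial step in each iteration and needs no bound on the accepted radius or step. Superlinear convergence follows from one identity under their additional semismoothness, accuracy, Dennis-Moré and residual conditions.

**AMS Subject Classification:** 90C30, 90C25

**Key Words:** convex optimization, Moreau-Yosida regularization, nonmonotone trust region method, inexact evaluation, convergence

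## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex with modulus $b>0$, and possibly nondifferentiable. We study an algorithm for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Fix $\lambda>0$, put $L=1/\lambda$, and let $\|\cdot\|$ be the Euclidean norm or the induced matrix norm. The algorithm works with the Moreau-Yosida regularization

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac L2\|z-x\|^2\Big\}. \tag{2}$$

The following facts are classical; see [12, 13].

**Proposition 1.** *The function $F$ is differentiable and strongly convex with modulus $\sigma=b/(1+b\lambda)$, and $g=\nabla F$ is Lipschitz continuous with constant $L$. The functions $f$ and $F$ have the same unique minimizer $x^*$. In particular,*

$$\sigma\|x-x^*\|\le\|g(x)\|\le L\|x-x^*\|,\qquad F(x)-F(x^*)\ge\frac\sigma2\|x-x^*\|^2. \tag{3}$$

As in Fukushima and Qi [8], the minimization in (2) is carried out only approximately. Given $x$ and a tolerance $\epsilon>0$, a point $z=z(x,\epsilon)$ is available such that

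$$F(x)\le F^\alpha(x,\epsilon):=f(z)+\frac L2\|z-x\|^2\le F(x)+\epsilon. \tag{4}$$

The corresponding approximate gradient is $g^\alpha(x,\epsilon)=L(x-z)$. We need two known estimates. The first is the inexact oracle inequality of Devolder, Glineur and Nesterov [7], and the second appears in [8].

**Proposition 2.** *Let $v=g^\alpha(x,\epsilon)$. Then, for all $p\in\mathbb R^n$,*

$$F(x+p)\le F(x)+\epsilon+v^Tp+\frac L2\|p\|^2, \tag{5}$$

*and*

$$\|v-g(x)\|^2\le 2L\epsilon. \tag{6}$$

*Proof.* With $z=z(x,\epsilon)$, we have

$$F(x+p)\le f(z)+\frac L2\|z-x-p\|^2=F^\alpha(x,\epsilon)+v^Tp+\frac L2\|p\|^2,$$

so (4) gives (5). By convexity, the left side of (5) is at least $F(x)+g(x)^Tp$. Taking $p=(g(x)-v)/L$ gives (6). □

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi [10], who compare a trial value with the largest of several past values. Zhang and Hager [19] replaced this maximum by an average, and Gu and Mo [11] used an average with a fixed weight. Zhao and Gu [20] brought the last rule into the trust region approach of Sagara and Fukushima [18] to problem (1). Their main result [20, Theorem 10] is that $g(x_k)\to0$, and hence $x_k\to x^*$, under a level set assumption and a growth condition on the model matrices. They also state a superlinear convergence theorem [20, Theorem 11].

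Their global proof passes through five lemmas and an intermediate theorem, and three of its steps need further justification:

- Lemma 8 infers a bound on the number of rejections, uniform in $k$, from the finiteness of each inner loop.
- The argument for Theorem 9 yields a lower limit rather than a limit.
- Theorem 10 uses $\epsilon_k\le\epsilon_1\Delta_k^2$ for all $k$, which the algorithm does not enforce.

We know of no later proof for this algorithm. The closest analyses concern monotone methods with exact values. Curtis, Lubberts and Robinson [3] give a concise one for radii proportional to the gradient norm and bounded Hessians. For unbounded model matrices, Powell [15], Grapiglia, Yuan and Yuan [9], and Rieussec and Bastin [17] obtain $\liminf\|g(x_k)\|=0$. All of these rest on a lower bound for the radius.

We prove both theorems of [20], for strongly convex $f$ and under hypotheses implied by those of [20], without using any result of that paper. The simplification is that we never estimate the accepted radius. In each iteration we select one trial whose radius is large enough, *whether or not it is accepted*. If it is accepted, its predicted reduction is paid for by the decrease of the reference value. If it is rejected, its predicted reduction is at most a multiple of the tolerance. Both bounds are summable. Thus we need no level set assumption, no estimate $\|p_k\|=O(\|g^\alpha(x_k,\epsilon_k)\|)$ for the steps, and no preliminary proof that $p_k\to0$.

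The other ingredients are borrowed. The convergence of function values is deduced from that of their averages as in De Marchi [4, Lemma 4.3], here with summable errors. Lemma 4 is an inexact form of the classical fact that small steps are accepted [2, Theorem 6.4.2]. The local proof is the standard argument for inexact and semismooth Newton methods [5, 6, 14, 16].

Section 2 states the algorithm, and Section 3 contains the convergence proofs.

## 2. Algorithm

Iteration $k$ has a symmetric model matrix $B_k$ and a shift $\tau_k\ge0$ such that $\hat B_k=B_k+\tau_kI$ is positive definite. It consists of *trials* $i=0,1,\dots$. A trial with tolerance $\epsilon$ uses

$$v=g^\alpha(x_k,\epsilon),\qquad t=c^i\|\hat B_k^{-1}\|,\qquad \Delta=t\|v\|. \tag{7}$$

Its step $p$ and predicted reduction $P$ must satisfy

$$\|p\|\le\Delta,\qquad P:=-v^Tp-\frac12p^TB_kp\ \ge\ \beta\|v\|\min\Big\{\Delta,\frac{\|v\|}{\|B_k\|}\Big\}, \tag{8}$$

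where the last quotient is $+\infty$ if $B_k=0$. For $\beta\le\frac12$, the Cauchy step satisfies (8); see [2, Theorem 6.3.1]. The reference value of the trial is

$$D=\begin{cases}F^\alpha(x_1,\epsilon),&k=1,\\ \mu D_{k-1}+(1-\mu)F^\alpha(x_k,\epsilon),&k\ge2.\end{cases} \tag{9}$$

**Algorithm 1.** (Zhao and Gu [20])

*Step 1.* Choose $x_1$, $B_1$, $\tau_1$ and constants $c,\eta,\mu,r\in(0,1)$, $\beta\in(0,\frac12]$, $\bar\epsilon>0$, $\delta\ge0$. Put $k=1$, $i=0$, $\epsilon=\bar\epsilon$.

*Step 2.* Stop if $\|g^\alpha(x_k,\epsilon)\|\le\delta$.

*Step 3.* Form $v,t,\Delta$ by (7) and find $p$ satisfying (8).

*Step 4.* Form $D$ by (9) and put $\gamma=\big(D-F^\alpha(x_k+p,r\epsilon)\big)/P$.

*Step 5.* If $\gamma<\eta$, the trial is *rejected*: increase $i$ by one, replace $\epsilon$ by $\min\{\bar\epsilon\Delta^2,r\epsilon\}$, and return to Step 3.

*Step 6.* Otherwise the trial is *accepted*. Denote its data $p,P,D,\epsilon$ by $p_k,P_k,D_k,\epsilon_k$. Put $x_{k+1}=x_k+p_k$, replace $\epsilon$ by $r\epsilon$, and choose $B_{k+1}$, $\tau_{k+1}$.

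*Step 7.* Increase $k$ by one, reset $i=0$, and return to Step 2.

**Remark 1.** We have made explicit that $v$ and $D$ are recomputed when $\epsilon$ changes. The proofs of the lemmas and theorems below are unchanged if $D$ is held fixed during an iteration. If a recomputed $v$ is zero, then $\gamma$ is undefined and the test in Step 2 holds, so the algorithm is understood to stop. Hence $P>0$ in every trial.

## 3. Global and Superlinear Convergence

Throughout this section we write

$$N_k=L+\tau_k+\|B_k\|,\qquad \theta=(1-\eta)\beta\in(0,1),\qquad e_k=\bar\epsilon\,r^{k-1}.$$

Every trial of iteration $k$ satisfies

$$\epsilon\le e_k,\qquad P\ge\beta\|v\|^2\min\{t,1/N_k\}, \tag{10}$$

by Steps 5 and 6 and by (8), respectively. Note that $\sum e_k<\infty$.

**Assumption 1.** $\sum_{k=1}^\infty 1/N_k=\infty$.

The growth condition of [20] is $\sum 1/M_k=\infty$, where $M_k=\max_{j\le k}(\tau_j+\|B_j\|)>0$. It implies Assumption 1, because $N_k\le(1+L/M_1)M_k$.

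We begin with the reference values.

**Lemma 3.** *Every trial of iteration $k$ has $D\ge F(x_k)$, and $D-F(x_k)\ge\mu\eta P_{k-1}$ if $k\ge2$. If the sequence $\{x_k\}$ is infinite, then $\sum P_k<\infty$ and $\{F(x_k)\}$ converges.*

*Proof.* For $k=1$, the inequality $D\ge F(x_1)$ is part of (4). Put $s_k=D_k-F(x_{k+1})$. The acceptance test and (4) give $s_k\ge\eta P_k>0$. By (9) and (4), every trial of iteration $k+1$ has

$$D=F(x_{k+1})+\mu s_k+\rho=D_k-(1-\mu)s_k+\rho$$

for some $\rho\in[0,e_{k+1}]$. The first equality proves the first assertion. The second, at the accepted trial, reads

$$D_{k+1}-D_k=\rho_k-(1-\mu)s_k,\qquad 0\le\rho_k\le e_{k+1}.$$

Since $D_k\ge F(x^*)$ and $\sum\rho_k<\infty$, summation gives $\sum s_k<\infty$. Therefore $\sum P_k<\infty$, the sequence $\{D_k\}$ converges, and so does $F(x_{k+1})=D_k-s_k$. □

The next lemma shows that a trial with a small radius can fail only when its predicted reduction is of the order of the tolerance.

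**Lemma 4.** *If a trial of iteration $k$ with $t\le\theta/N_k$ is rejected, then*

$$\big(D-F(x_k)\big)+\tfrac12(1-\eta)P<2\epsilon. \tag{11}$$

*In particular, $\theta t\|v\|^2\le(1-\eta)P<4\epsilon$.*

*Proof.* By (10), $(1-\eta)P\ge\theta t\|v\|^2\ge N_k\Delta^2$. The rejection test, (4), (5) and the definition of $P$ give

$$\begin{aligned}
D-\eta P&<F^\alpha(x_k+p,r\epsilon)\le F(x_k)+2\epsilon+v^Tp+\tfrac L2\|p\|^2\\
&\le F(x_k)+2\epsilon-P+\tfrac12N_k\Delta^2\\
&\le F(x_k)+2\epsilon-P+\tfrac12(1-\eta)P.
\end{aligned}$$

This is (11). The last assertion follows because $D\ge F(x_k)$. □

It follows that the algorithm is well defined.

**Lemma 5.** *Every iteration has finitely many trials, except possibly when $k=1$ and $x_1=x^*$.*

*Proof.* Suppose that iteration $k$ has infinitely many trials. Along them $t\to0$ and $\epsilon\to0$, so Lemma 4 eventually applies, and $v\to g(x_k)$ by (6). By (11), $D-F(x_k)\to0$, which forces $k=1$ by Lemma 3. The vectors $v$ are bounded, so Step 5 gives $\epsilon=O(t^2)$. Hence $\theta\|v\|^2<4\epsilon/t\to0$. Thus $g(x_1)=0$, that is, $x_1=x^*$. □

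**Remark 2.** The proof of [20, Lemma 6] also assumes that the current point is not optimal, and the exception cannot be removed. Take $n=1$, $f(z)=z^2/2$, $\lambda=1$, $\delta=0$ and $x_1=0$. Let $z(0,\epsilon)=\sqrt{r\epsilon}$, and $z(x,\epsilon)=x/2+\sqrt\epsilon$ for $x\ne0$. Then every trial has $F^\alpha(p,r\epsilon)=p^2/4+r\epsilon>r\epsilon=D$ and is rejected.

We can now prove the main theorem, which contains Theorems 9 and 10 of [20].

**Theorem 6.** *Let Algorithm 1 generate an infinite sequence $\{x_k\}$, and let Assumption 1 hold. Then*

$$\lim_{k\to\infty}x_k=x^*,\qquad \lim_{k\to\infty}\|g(x_k)\|=0,\qquad \lim_{k\to\infty}\|g^\alpha(x_k,\epsilon_k)\|=0.$$

*Proof.* The first trial of iteration $k$ has $t=\|\hat B_k^{-1}\|\ge1/\|\hat B_k\|\ge1/N_k$. We may therefore select the *last* trial of that iteration with

$$t\ge c\theta/N_k.$$

Let $v_k$ be its approximate gradient and $P$ its predicted reduction. If this trial is accepted, then $P=P_k$. If it is rejected, then the next trial has $ct<c\theta/N_k$, so Lemma 4 gives $P<4e_k/(1-\eta)$. In both cases, by (10),

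$$\beta c\theta\,\frac{\|v_k\|^2}{N_k}\ \le\ P\ \le\ P_k+\frac{4e_k}{1-\eta}. \tag{12}$$

The right side is summable by Lemma 3, so Assumption 1 gives $\liminf\|v_k\|=0$. By (6), $\liminf\|g(x_k)\|=0$, and by (3), a subsequence of $\{x_k\}$ tends to $x^*$.

The whole sequence $\{F(x_k)\}$ converges by Lemma 3, so its limit is $F(x^*)$. Now (3) gives $x_k\to x^*$ and $g(x_k)\to0$. Finally, by (6), every approximate gradient of iteration $k$ lies within $\sqrt{2Le_k}$ of $g(x_k)$, so these tend to zero as well. □

By Lemma 5 and Theorem 6, if $x_1\ne x^*$ and Assumption 1 holds, then the algorithm either stops or converges to $x^*$. If $\delta>0$, it stops.

We turn to the rate of convergence. Let $\partial g(x)$ be Clarke's generalized Jacobian [1], that is, the convex hull of all limits of Jacobians $\nabla g(y)$ as $y\to x$ through points of differentiability. Strong convexity gives $u^T\nabla g(y)u\ge\sigma\|u\|^2$ at such points, and this inequality survives limits and convex combinations. Hence

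$$\|Vu\|\ge\sigma\|u\|\qquad\text{for all }V\in\partial g(x)\text{ and }x,u\in\mathbb R^n. \tag{13}$$

We also use the basic property of semismooth maps [16, Section 2], which is often taken as part of their definition. If the Lipschitz map $g$ is semismooth at $x^*$, then

$$\sup_{V\in\partial g(x^*+h)}\|g(x^*+h)-g(x^*)-Vh\|=o(\|h\|)\qquad\text{as }h\to0. \tag{14}$$

The symbol $g_k$ in [20, Theorem 11] may be read as the exact or the approximate gradient. The next theorem covers both readings.

**Theorem 7.** *In addition to the hypotheses of Theorem 6, let $g$ be semismooth at $x^*$. Let either $g_k=g(x_k)$, or $g_k=g^\alpha(x_k,\epsilon_k)$ with $\epsilon_k=o(\|p_k\|^2)$. Suppose that, for some $V_k\in\partial g(x_k)$ and $\xi_k\to0$,*

$$\|(B_k-V_k)p_k\|=o(\|p_k\|),\qquad \|B_kp_k+g_k\|\le\xi_k\|g_k\|. \tag{15}$$

*Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* Put $h_k=x_k-x^*$. By Theorem 6, $h_k\to0$. By (6), $\|g_k-g(x_k)\|=o(\|p_k\|)$, and so $\|g_k\|=O(\|h_k\|+\|p_k\|)$ by (3). Since $h_{k+1}=h_k+p_k$,

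$$V_kh_{k+1}=\big(V_kh_k-g(x_k)\big)+\big(g(x_k)-g_k\big)+\big(g_k+B_kp_k\big)+(V_k-B_k)p_k.$$

By (14), (15) and the preceding estimates, each of the four terms is $o(\|h_k\|+\|p_k\|)$. Using (13) and $\|p_k\|\le\|h_k\|+\|h_{k+1}\|$, we obtain

$$\|h_{k+1}\|\le\omega_k\big(\|h_k\|+\|h_{k+1}\|\big)$$

for some $\omega_k\to0$. Thus $\|h_{k+1}\|\le\frac{\omega_k}{1-\omega_k}\|h_k\|$ for all large $k$. □
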